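\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\hF}{\widehat F}
\newcommand{\hU}{\widehat U}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}

\begin{document}
\begin{center}
{\LARGE\bf The Cost of Bias Reduction for $k$--Sample Functionals}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}~~We determine how small the bias of a nonparametric estimate can be made when the functional may be evaluated only $m$ times.

Let $n$ be the smallest of the $k$ sample sizes. For analytic functionals and $4\le m\le n$, the least worst case bias of an estimate with bounded second moment is $\exp(-L)$, where $L$ has exact order $n^{1/3}\{m\log(en/m)\}^{2/3}$. Thus four evaluations already give a bias smaller than every power of $1/n$. Taking $m=n$ gives exponentially small bias.

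The estimate that attains this rate is randomised and needs no derivatives. It makes at most two evaluations on average, and is surely within $o(n^{-1/2})$ of the plug-in estimate. The lower bound covers nonlinear and adaptive rules, including rules that use von Mises derivatives. For functionals with $2p$ bounded derivatives, four evaluations give the optimal bias $O(n^{-p})$, whatever the value of $p$.

\section{Introduction and Summary}

Consider $k$ independent random samples, of sizes $n_1,\ldots,n_k$, from unknown distributions $F=(F_1,\ldots,F_k)$. Put $n=\min n_a$ and $N=\sum n_a$. The plug-in estimate $T(\hF)$ of a functional $T(F)$ usually has bias of order $1/n$. Withers and Nadarajah (2009, 2012) reduced this to $O(n^{-p})$, for any fixed $p$, using the von Mises derivatives of $T$ up to order $2p-2$. Their aim was economy: they count $O(N)$ calculations, against $O(N^p)$ for the bootstrap and jackknife. That count relies on the derivatives factorising, since the correction contains $(p-1)$-fold sums over the data.

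Much has since been learnt about bias reduction of high order. Jiao and Han (2020) analysed the jackknife, bootstrap and Taylor methods in the binomial model. Chassagneux, Szpruch and Tse (2022) expanded $ET(\hF)$ with error $O(n^{-p})$ when $T$ has $2p+1$ derivatives, which justifies extrapolation of fixed order. Zhou, Li and Zhang (2021) bounded the error of a $U$-statistic correction for functions of a mean in Hilbert space. Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) used sample splitting in Banach spaces, given a pilot estimate that converges in norm. The latter treat analytic functionals with about $\log n$ derivatives, in polynomial time when $T$ has a product structure. Sch\"afer (2024) obtained superalgebraic rates for the iterated bootstrap and band-limited functionals. We know of no earlier result that determines the least bias available from a given number of evaluations of $T$. That is the question answered here.

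The sample spaces are arbitrary measurable spaces. Let $\cP$ be the set of all $k$-tuples of distributions on them, viewed as measures on their disjoint union. A {\it direction} is a multiple of a difference of two members of $\cP$. Directions carry the total variation norm, so $\|G-G'\|\le2k$ on $\cP$. We say that $T$ {\it has $s$ derivatives} if, for $j\le s$, there are bounded symmetric kernels whose forms
\[
T^{(j)}_G[H_1\cdots H_j]=\int T_G(x_1,\ldots,x_j)\,dH_1(x_1)\cdots dH_j(x_j),\qquad T_G^{(0)}=T(G),
\]
satisfy $(d/dt)T^{(j-1)}_{G+tH}[H_2\cdots H_j]=T^{(j)}_{G+tH}[HH_2\cdots H_j]$ along segments in $\cP$, and if $M_j=\sup_G\|T_G^{(j)}\|<\infty$. Our analytic class is
\[
\cA(R)=\{T:\ M_j\le j!R^{-j}\ \hbox{for all }j\ge0\},\qquad R>0 .
\]
Note that $\hF$ need not converge to $F$ in this norm.

A {\it rule} is a procedure that produces an estimate from the data, auxiliary randomness and queries about $T$. It has no other access to $T$, and each query may depend on the earlier answers. A {\it query of order $r$} names one $G\in\cP$ and asks for any finite number of values $T_G^{(j)}[H_1\cdots H_j]$ with $j\le r$. Its cost is $r+1$. An {\it evaluation} is a query of order zero. A rule has cost at most $m$ if it stays within this total whatever answers it receives. For example, the estimates of Withers and Nadarajah with bias $O(n^{-p})$ have cost $2p-1$. Set
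\[
\ell=m\log(en/m)\ \hbox{ if }m\le n,\qquad \ell=n\ \hbox{ if }m>n,\qquad L=(n\ell^2)^{1/3}.
\]

\begin{theorem}\label{main}
There are positive $c$, $C$ and $n_*$, depending only on $k$ and $R$, such that the following hold for $n\ge n_*$ and $m\ge4$.

(a) There is a rule $D$ that makes at most $m$ evaluations, and at most two on average, such that for all $T\in\cA(R)$ and $F\in\cP$,
\[
|ED-T(F)|\le e^{-cL},\qquad |D-T(\hF)|\le Cn^{-3/5}\ \hbox{ surely}.
\]
For $m\ge8$ the last bound improves to $C/n$. All the evaluations are at weighted empirical distributions. The other calculations number $O(N)$ on average and $O(mN)$ at worst.

(b) Let the sample spaces be Euclidean. Let $U$ be any rule of cost at most $m$ with $EU^2\le n$ for all $T\in\cA(R)$ and $F\in\cP$. Then $|EU-T(F)|\ge e^{-CL}$ for some such $T$ and $F$.
\end{theorem}

\begin{theorem}\label{fixed}
Fix $k$ and $p\ge2$, and let $n$ be sufficiently large. There is a rule $D$ making at most four evaluations such that, whenever $T$ has $2p$ derivatives,
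\[
|ED-T(F)|\le C_{k,p}(M_3+M_{2p})n^{-p},\qquad |D-T(\hF)|\le C_{k,p}M_2/n .
\]
On Euclidean sample spaces, every rule making finitely many queries has bias at least $c_pn^{-p}$ in absolute value, for some $F$ and some $T$ with $\max_{j\le2p}M_j\le1$.
\end{theorem}

We single out three consequences for analytic $T$.
\begin{itemize}
\item With any fixed budget $m\ge4$ the best bias is $\exp\{-\Theta((n\log^2n)^{1/3})\}$. At the same cost the estimates of Withers and Nadarajah give $O(n^{-\lceil m/2\rceil})$.
\item Bias $e^{-cn}$ needs a budget of order $n$ in the worst case, but only two evaluations on average.
\item Since $n^{1/2}\{D-T(\hF)\}\to0$ uniformly, $D$ has the same limiting distribution and asymptotic variance as the plug-in estimate.
\end{itemize}

The construction draws on known devices. Extrapolation in the sample size is the generalised jackknife of Schucany, Gray and Owen (1971). Lemaire and Pag\`es (2017) combined extrapolation with telescoping sums, and Low, Kliuchnikov and Wiebe (2019) used clustered nodes to control extrapolation weights in another setting. Random selection of the terms of a series follows McLeish (2011) and Rhee and Glynn (2015). Blanchet and Glynn (2015) applied it to functions of means when the sample size is unlimited.

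Section 2 studies the $V$ estimate of Withers and Nadarajah on nested subsamples. Section 3 constructs $D$ and proves the upper bounds. Section 4 counts the calculations and proves the lower bounds. Section 5 gives examples.

We write $X_{ai}$ for the $i$th observation of sample $a$, and $(x)_r=x(x-1)\cdots(x-r+1)$. Directions are multiplied as commuting symbols, and $T_G^{(r)}[\cdot]$ is extended linearly to sums of products of $r$ directions. All functionals, kernels and rules are assumed measurable, and arithmetic is exact. Constants $c$, $C$ depend only on $k$ and $R$, and may change from line to line. We have not tried to optimise them.

\section{The $V$ Estimate on Nested Subsamples}

\subsection{Adding One Observation}

For $\nu\ge1$ let $\hF_\nu\in\cP$ be formed from the first $\nu\wedge n_a$ observations of each sample. For $G\in\cP$ and $r\le\nu\wedge n$ put
\[
U_r^\nu(G)=\sum_{r_1+\cdots+r_k=r}\ \prod_{a=1}^k\Big\{\frac1{r_a!\,(\nu\wedge n_a)_{r_a}}{\sum}'\prod_{j=1}^{r_a}(\delta_{X_{ai_j}}-G_a)\Big\},
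\]
where $\sum'$ is over distinct $i_1,\ldots,i_{r_a}\le\nu\wedge n_a$. Set
\[
V_q^\nu(G)=\sum_{r=0}^{q-1}T_G^{(r)}[U_r^\nu(G)],\qquad \hU_r^\nu=U_r^\nu(\hF_\nu),\qquad u_q(\nu)=EV_q^\nu(\hF_\nu).
\]
Here $V_q^\nu(\hF_\nu)$ is the truncated $V$ estimate of Withers and Nadarajah (2009), computed from the subsample. Since $\hU_1^\nu=0$, we have $u_2(\nu)=ET(\hF_\nu)$.

The binomial theorem gives $U_r^\nu(G+tH)=\sum_{j=0}^r(-tH)^jU_{r-j}^\nu(G)/j!$. The derivative of this in $t$ is $-HU_{r-1}^\nu(G+tH)$. So the derivative of $V_q^\nu$ telescopes:
\[
\frac d{dt}V_q^\nu(G+tH)=T^{(q)}_{G+tH}[H\,U_{q-1}^\nu(G+tH)].
\]
(The same cancellation underlies Proposition 2.1 of Zhou, Li and Zhang, 2021.) By exchangeability within samples, $u_q(\nu+1)=EV_q^\nu(\hF_{\nu+1})$. Integrating with $G=\hF_\nu$ and $H=\hF_{\nu+1}-\hF_\nu$ therefore gives
\begin{equation}\label{inc}
u_q(\nu+1)-u_q(\nu)=\sum_{r=0}^{q-1}\int_0^1\frac{(-t)^{q-1-r}}{(q-1-r)!}\,
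E\,T^{(q)}_{\hF_\nu+tH}[H^{q-r}\,\hU_r^\nu]\,dt .
\end{equation}
Also $H=(Q-\hF_\nu)/(\nu+1)$, where $Q_a=\delta_{X_{a,\nu+1}}$ if $n_a>\nu$ and $Q_a=\hF_{\nu,a}$ otherwise.

Now take $2\le r\le\nu\le n$, and put $x_{ai}=\delta_{X_{ai}}-\hF_{\nu,a}$. We have $\sum_{i\le\nu}x_{ai}=0$ and the formal identity
\[
\prod_{a,i}(1+t_ax_{ai})=\exp\sum_{a,i}\sum_{l\ge1}(-1)^{l-1}t_a^lx_{ai}^l/l .
\]
Comparing coefficients,
\begin{equation}\label{newton}
\hU_r^\nu=\sum_{b\ge1}\ \sum_{\substack{l_1+\cdots+l_b=r\\ l_j\ge2}}\frac{(-1)^{r-b}}{b!\,l_1\cdots l_b}
\sum_{(a_1,i_1),\ldots,(a_b,i_b)}\frac{x_{a_1i_1}^{l_1}\cdots x_{a_bi_b}^{l_b}}{\prod_a(\nu)_{r_a}},
\end{equation}
where $r_a=\sum_{j:a_j=a}l_j$ and the pairs $(a_j,i_j)$ need not be distinct.

Draw one of the $2^{r-1}$ compositions of $r$ uniformly, and then draw the pairs uniformly. This exhibits $\hU_r^\nu$ as the average of a random coefficient $\gamma$ times a product of $r$ of the $x_{ai}$, with $\gamma=0$ if some part equals one. Since $(\nu)_j\ge(\nu/e)^j$ for $j\le\nu$, we have $|\gamma|\le C^r\nu^{b-r}/b!$. Using $b\le r/2$ and $1/b!\le e^xx^{-b}$, we get
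\begin{equation}\label{gamma}
|\gamma|\le C^xx^{-r}(x/\nu)^{\lceil r/2\rceil}\qquad\hbox{whenever }\max(r,1)\le x\le\nu .
\end{equation}
This also holds for $r=0$ and $r=1$, with $\gamma=1$ and $\gamma=0$ respectively.

By a {\it term of order $r$} we mean a random variable
\[
\gamma\,T_G^{(r)}[(Q_1-Q_1')\cdots(Q_r-Q_r')],
\]
where $G,Q_j,Q_j'\in\cP$ are weighted empirical distributions, and $\gamma$ and the weights are drawn without reference to the data or to $T$. The term has {\it size} $\beta$ if $r!|\gamma|\le\beta$ surely. A sum of terms of order $r$ with sizes $\beta_i$ has the same mean as a single term of size $\beta=\sum\beta_i$: select the $i$th with probability $\beta_i/\beta$ and multiply it by $\beta/\beta_i$.

\begin{lemma}\label{terms}
Each of the following is the mean of a term of the stated order and size.

(i) $ET^{(r)}_{\hF_n}[\hU_r^n]$, for $2\le r\le n$: order $r$, size $(Cr/n)^{r/2}$.

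(ii) $u_q(\nu+1)-u_q(\nu)$, for even $q$ with $2\le q\le\nu<n$: order $q$, size $(Cq/\nu)^{q/2+1}$.

(iii) $u_2(\nu+1)-u_2(\nu)$, for any $\nu\ge1$: order $2$, size $2/(\nu+1)^2$.
\end{lemma}

\begin{proof}
Part (i) is (\ref{gamma}) with $x=r$. For (ii), draw $t$ uniformly in (\ref{inc}) and use (\ref{gamma}) with $x=q$. The $r$th summand has size
\[
q^q\cdot e^qq^{-(q-1-r)}\cdot\nu^{-(q-r)}\cdot C^qq^{-r}(q/\nu)^{\lceil r/2\rceil}
\le (eC)^q(q/\nu)^{q-\lfloor r/2\rfloor}.
\]
Now sum over $r$, noting that $\lfloor r/2\rfloor\le q/2-1$. For (iii), only $r=0$ contributes to (\ref{inc}).
\end{proof}

\subsection{Approximation by a Polynomial in $1/\nu$}

Put $\omega(x)=\prod_{l=1}^{q-2}(1-lx)^k$, so that $0<\omega(1/\nu)\le1$ for $\nu\ge q$.

\begin{lemma}\label{poly}
Let $T$ have $s$ derivatives, where $s$ is even and $2\le q\le s$. There is a polynomial $P$, of degree at most $s+(k+1)q$, such that $P(0)=T(F)$ and
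\[
|\omega(1/\nu)u_q(\nu)-P(1/\nu)|\le M_s\{C/(s\nu)\}^{s/2}\qquad\hbox{for }s\le\nu\le n .
\]
\end{lemma}

\begin{proof}
Write $T=S+f$, where $S(G)=\sum_{j<s}T_F^{(j)}[(G-F)^j]/j!$. Since $u_q$ is linear in $T$, we may treat the two parts separately.

{\it The part $S$.} Suppose $\Phi(G)$ is a $j$-fold integral of a bounded kernel with respect to $G$. Group the terms of $\Phi(\hF_\nu)$ by which indices coincide. Each pattern has weight $\prod_a(\nu)_{b_a}/\nu^{j_a}$, where $b_a\le j_a$ and $\sum j_a=j$. So $E\Phi(\hF_\nu)$ is a polynomial in $1/\nu$ of degree at most $j$, with constant term $\Phi(F)$.

By (\ref{newton}), for $2\le r<q$ the quantity $S^{(r)}_{\hF_\nu}[\hU_r^\nu]$ is a sum of expressions
\[
\nu^{b-r}\,\Phi(\hF_\nu)\prod_a\nu^{r_a}/(\nu)_{r_a}.
\]
Here $b<r$, and $\Phi$ is a combination, free of $\nu$, of integrals that are at most $(s-1+b)$-fold. Multiplying by $\omega(1/\nu)$ clears the denominators. The expectation is then a polynomial in $1/\nu$, of degree at most $s+r+kq$, with no constant term. The summand $r=0$ contributes the constant term $S(F)=T(F)$. This defines $P$.

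{\it The part $f$.} Taylor's theorem gives
\begin{equation}\label{tay}
\|f_G^{(j)}\|\le M_s\|G-F\|^{s-j}/(s-j)!,\qquad j\le s .
\end{equation}
Fix $r<q$ and a product of $r$ of the $x_{ai}$. Each $x_{ai}$ is the average over $i'$ of $\delta_{X_{ai}}-\delta_{X_{ai'}}$. Fix these indices too, and condition on the observations involved, of which there are at most $2r$. We must then bound $E\varphi(\hF_\nu)$, where $\varphi(G)=f_G^{(r)}[H_1\cdots H_r]$ and the $H_j$ are fixed, with $\|H_j\|\le2$.

Write $\hF_\nu=F+H+\sum_iZ_i$, where $H$ comes from the fixed observations and the $Z_i$ are the remaining quantities $(\delta_{X_{aj}}-F_a)/\nu$. Then $\|H\|\le4r/\nu$. The $Z_i$ are independent and centred, have norm at most $2/\nu$, and number at most $k\nu$. Multiplying any of them by factors in $[0,1]$ keeps the sum in $\cP$. Add the $Z_i$ one at a time, as in Lindeberg's method. The first order terms have mean zero, so
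\[
E\varphi(\hF_\nu)=\varphi(F+H)+\sum_i\int_0^1(1-t)\,E\varphi^{(2)}_{F+H+Z_1+\cdots+Z_{i-1}+tZ_i}[Z_i^2]\,dt .
\]
In each integrand, condition on $Z_i$ and apply the same identity to $Z_1,\ldots,Z_{i-1}$. Use $j_*=\lfloor(s-r)/2\rfloor$ such rounds in all (none if $j_*=0$).

The result is a sum, over $0\le j\le j_*$ and $i_1>\cdots>i_j$, of integrals of $E\varphi_G^{(2j)}[Z_{i_1}^2\cdots Z_{i_j}^2]$ against measures of mass $2^{-j}$. There are at most $(k\nu)^j/j!$ index sets of length $j$. For $j<j_*$ the point $G$ is $F+H+\sum_lt_lZ_{i_l}$, which is within $4s/\nu$ of $F$. By (\ref{tay}), level $j$ contributes at most
\[
2^rM_s\frac{(2k/\nu)^j}{j!}\frac{(4s/\nu)^{s-r-2j}}{(s-r-2j)!}
\le C^sM_s(s\nu)^{-j}\nu^{-(s-r-2j)}\le C^sM_s(s\nu)^{-j_*},
\]
where the last step uses $s\le\nu$. For $j=j_*$, the order $r+2j_*$ is $s-1$ or $s$. So $\|f_G^{(r+2j_*)}\|\le2kM_s$ throughout $\cP$, and the same final bound holds. Hence $|E\varphi(\hF_\nu)|\le C^sM_s(s\nu)^{-j_*}$.

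Now $j_*=s/2-\lceil r/2\rceil$. Multiplying by (\ref{gamma}) with $x=s$ gives
\[
|Ef^{(r)}_{\hF_\nu}[\hU_r^\nu]|\le C^sM_s(s\nu)^{-s/2}s^{2\lceil r/2\rceil-r}.
\]
The last factor is at most $s$. Summing over $r<q$ finishes the proof.
\end{proof}

\section{The $D$ Estimate}

\subsection{The Subsample Sizes}

We shall extrapolate to $1/\nu=0$. Given an integer $d\ge1$ and $0<\rho\le d$, put
\[
x_i=\frac{n\rho^2}{\rho^2+i^2},\qquad \nu_i=\lfloor x_i\rfloor-i,\qquad
w_i=\prod_{0\le l\le d,\ l\ne i}\frac{\nu_i}{\nu_i-\nu_l},\qquad 0\le i\le d .
\]

\begin{lemma}\label{weights}
Suppose $x_d\ge4d$. Then $n=\nu_0>\cdots>\nu_d$, $x_i/2\le\nu_i\le x_i$ and $|w_i|\le2e^{\pi\rho}x_i/n$. In particular $\sum|w_i|\le e^{5d}$. Also $\sum w_iP(1/\nu_i)=P(0)$ for every polynomial $P$ of degree at most $d$.
\end{lemma}

\begin{proof}
We have $\nu_i\ge x_i-2d\ge x_i/2$, and $\nu_i-\nu_l\ge x_i-x_l>0$ for $i<l$. Therefore
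\[
|w_i|\le\prod_{l\ne i}\frac{x_i}{|x_i-x_l|}=\prod_{l\ne i}\frac{\rho^2+l^2}{|l^2-i^2|}.
\]
The product of the denominators is $(d!)^2$ for $i=0$, and $(d-i)!(d+i)!/2\ge(d!)^2/2$ for $i\ge1$. The product of the numerators is $(x_i/n)(d!)^2\prod_{l=1}^d(1+\rho^2/l^2)$. The last product is at most $\sinh(\pi\rho)/(\pi\rho)\le e^{\pi\rho}$. The final assertion is Lagrange's formula.
\end{proof}

\subsection{Construction}

Let $q$ and $s$ be even, with
\begin{equation}\label{cond}
2\le q\le s,\qquad s+(k+1)q\le d,\qquad 0<\rho\le d,\qquad x_d\ge4d .
\end{equation}
Put $u^*=\sum_iw_i\omega(1/\nu_i)u_q(\nu_i)$. Lemmas \ref{poly} and \ref{weights} give
\begin{equation}\label{ideal}
|u^*-T(F)|\le e^{5d}M_s\{C/(s\nu_d)\}^{s/2}.
\end{equation}
Also $\sum_iw_i\omega(1/\nu_i)=\omega(0)=1$ and $\hF_N=\hF$. Writing $c_\nu=\sum_{i:\nu_i\le\nu}w_i\omega(1/\nu_i)$, we obtain
\begin{align}
u^*-ET(\hF)={}&-\sum_{\nu=n}^{N-1}\{u_2(\nu+1)-u_2(\nu)\}+\sum_{r=2}^{q-1}ET^{(r)}_{\hF_n}[\hU_r^n]\nonumber\\
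&-\sum_{\nu=\nu_d}^{n-1}c_\nu\{u_q(\nu+1)-u_q(\nu)\}.\label{dec}
\end{align}
By Lemma \ref{terms}, this is the mean of a sum containing one term of each order $r=2,\ldots,q$. Call their sizes $\beta_r$. The first sum in (\ref{dec}) contributes at most $2/n$ to $\beta_2$, and the second at most $(Cr/n)^{r/2}$ to $\beta_r$. For the third, use $\nu_d\ge d$, $\sum_{\nu\ge\nu_i}\nu^{-2}\le2/\nu_i$ and $|w_i|/\nu_i\le4e^{\pi\rho}/n$. Its contribution to $\beta_q$ is at most
\begin{equation}\label{third}
\sum_{i=1}^d|w_i|\sum_{\nu\ge\nu_i}(Cq/\nu)^{q/2+1}\le Cq^2e^{\pi\rho}\,\frac dn\,(Cq/d)^{q/2-1}.
\end{equation}

We now reduce the sum to one difference quotient.
\begin{enumerate}
\item Select $r\in\{2,\ldots,q\}$ with probability $2^{-r-1}$, draw the term of order $r$, and multiply it by $2^{r+1}$. With the remaining probability set $D=T(\hF)$ and stop.
\item Replace each factor $Q_j-Q_j'$ by $2(Q_j-G)$ or $-2(Q_j'-G)$, according to independent fair coins. Rename the retained distribution $Q_j$.
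\item For $I\subseteq\{1,\ldots,r\}$ put $Q_I=G+r^{-1}\sum_{j\in I}(Q_j-G)\in\cP$. By polarisation,
\[
\prod_j(Q_j-G)=\frac{r^r}{r!}\sum_I(-1)^{r-|I|}(Q_I-G)^r .
\]
Retain one uniformly chosen $I$, and multiply by $2^r$.
\end{enumerate}
These steps preserve the mean. They leave $\Gamma g^{(r)}(0)$, where $g(t)=T(G+t(Q_I-G))$ and $r!|\Gamma|\le C^r\beta_r$. For a step $0<h\le1/q$, define the {\it $D$ estimate} by
\begin{equation}\label{D}
D=T(\hF)+\Gamma h^{-r}\sum_{j=0}^r(-1)^{r-j}\binom rj g(jh).
\end{equation}
The difference quotient is an average of $g^{(r)}$ over $[0,rh]$, and $|g^{(j)}|\le(2k)^jM_j$. Hence
\begin{equation}\label{two}
|D-T(\hF)|\le\max_rC^r\beta_r\frac{M_r}{r!},\qquad
|ED-u^*|\le h\max_rC^r\beta_r\frac{M_{r+1}}{(r+1)!}.
\end{equation}

\subsection{The Bias}

\begin{proof}[Proof of the bounds in Theorem \ref{main}(a)]
We choose first a large constant $K\ge8$, and then a small constant $\delta>0$. Let $q$ be the largest even integer not exceeding $\min(m-2,\delta n)$. Put
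\[
y=q/n,\qquad \rho=\frac{q\log(1/y)}{60\pi},\qquad d=\lfloor(n\rho^2/K)^{1/3}\rfloor,\qquad s=2\lceil d/4\rceil,\qquad h=e^{-d}.
\]
Before rounding, $d$ is a constant multiple of $qy^{-1/3}\log^{2/3}(1/y)$. So by taking $\delta$ small we can make $d/(qy^{-1/3})$ exceed any given constant. This gives the first three conditions in (\ref{cond}), and makes $Cq/d\le y^{1/3}$ in (\ref{third}). The fourth condition holds because $x_d\ge n\rho^2/(2d^2)\ge Kd/2$.

Since $\nu_d\ge Kd/4$, $d/2\le s\le d$ and $M_s\le(s/R)^s$, (\ref{ideal}) gives
\[
|u^*-T(F)|\le e^{5d}(C/K)^{s/2}\le e^{-d}
\]
when $K$ is large enough.

Next, $e^{\pi\rho}=y^{-q/60}$ and $d/n\le y^{2/3}\log^{2/3}(1/y)\le Cy^{2/3-1/30}$. So (\ref{third}) is at most $Cq^2y^{3/5+3(q-2)/20}$. Both maxima in (\ref{two}) are therefore at most
\[
C/n+\max_{2\le r\le q}(Cr/n)^{r/2}+C^q(q/n)^{3/5+3(q-2)/20}.
\]
For small $\delta$, the middle expression is $O(1/n)$, and the last is at most $C^qq^{3/5}\delta^{3(q-2)/20}n^{-3/5}=O(n^{-3/5})$, uniformly in $q$. If $m\ge8$ then $q\ge6$, and the last expression is at most $C^qq\,\delta^{3(q-6)/20}/n=O(1/n)$.

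This proves the bounds on $|D-T(\hF)|$, and gives $|ED-T(F)|\le2e^{-d}$ for large $n$. Finally $q\log(n/q)\ge c\ell$ by the choice of $q$, so $d\ge cL$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{fixed}]
Take $q=2$, $s=2p$, $\rho=d=2p+2k+2$ and $h=n^{1-p}$. For $n\ge8d$, (\ref{cond}) holds, $\nu_d\ge n/4$ and $\beta_2\le C_{k,p}/n$. Now apply (\ref{ideal}) and (\ref{two}).
\end{proof}

\section{Number of Computations Required}

\subsection{The Cost of the $D$ Estimate}

Formula (\ref{D}) uses $r+2\le q+2$ evaluations. This is at most $m$ in Theorem \ref{main} and four in Theorem \ref{fixed}. The mean number is at most $1+\sum_{r\ge2}(r+1)2^{-r-1}=2$.

Once $r$ is selected, we choose among $O(N)$ summands of (\ref{dec}), draw $O(r)$ indices, and form $O(r)$ weight vectors of length $N$. This takes $O(rN)$ calculations. The $w_i$ and $c_\nu$ are needed only when $r=q$. They take $O(d^2+n)=O(qn)$ calculations, since $d^2\le n^2y^{4/3}\log^{4/3}(1/y)\le Cqn$. Averaging over $r$ gives $O(N)$, which completes the proof of Theorem \ref{main}(a).

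In particular, if one evaluation of $T$ takes $O(N)$ calculations, then so does $D$ on average, with a constant free of $m$. The step $h$ is very small, so $g^{(r)}(0)$ itself is preferable numerically when it is available.

\subsection{A Test Function}

For the lower bound we place $F_1$ on $2n$ points, at least $n$ of which must go unobserved. We need an analytic function that equals one at $F_1$, but is very small wherever $n$ of these points have no mass. Put
\[
\Delta=\{z\in\mathbb R^{2n}:\ z_i\ge0,\ \textstyle\sum z_i\le1\},\qquad z^*=(1,\ldots,1)/(2n).
\]
We write $\partial^j$ for any partial derivative of total order $j\ge0$.

\begin{lemma}\label{test}
Let $n$ be large, $2\log n\le A\le n/2$ and $J=\lceil(A^2n)^{1/3}\rceil$. There is a smooth real function $f$ on $\mathbb R^{2n}$ with $f(z^*)=1$ such that, for all $j\ge0$,
\begin{align}
|\partial^jf(z)|&\le e^J(6J)^j&&\hbox{for }z\in\Delta,\label{glob}\\
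|\partial^jf(z)|&\le2e^{-A/8}(3n)^j&&\hbox{for $z\in\Delta$ with at least $n$ zero coordinates}.\label{face}
\end{align}
\end{lemma}

\begin{proof}
Put $\psi(x)=(1+x)e^{-x}$, $y=z-z^*$ and $\Phi_\lambda(z)=\prod_i\psi(\lambda y_i)$. We take $z\in\Delta$, and let $\lambda$ be the principal square root of a point in the open disc with centre and radius $An$. Then
\[
|\arg\lambda|\le\pi/4,\qquad |\lambda|\le n,\qquad {\rm Re}\,\lambda^2\ge|\lambda|^4/(2An).
\]
Write $x=\lambda y_i$. If $y_i\ge0$, then $|1+x|^2\le1+2\,{\rm Re}\,x+2({\rm Re}\,x)^2\le e^{2\,{\rm Re}\,x}$, so $|\psi(x)|\le1$. If $y_i<0$, then $|y_i|\le1/(2n)$ and $|x|\le1/2$, so
\[
\log|\psi(x)|\le-\tfrac12{\rm Re}\,x^2+\tfrac23|x|^3
\le y_i^2\Big(-\frac{|\lambda|^4}{4An}+\frac{|\lambda|^3}{3n}\Big)\le\frac{y_i^2A^3}{12n}.
\]
Summing, $\log|\Phi_\lambda(z)|\le A^3/(24n^2)\le A/96$. In both cases $|1+x|\ge1/2$. Since $\psi^{(j)}(x)=(-1)^j\psi(x)\{1-j/(1+x)\}$, we have $|\psi^{(j)}(x)|\le3^j|\psi(x)|$. Thus
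\begin{equation}\label{Phi}
|\partial^j\Phi_\lambda(z)|\le(3|\lambda|)^j|\Phi_\lambda(z)|\le(3|\lambda|)^je^{A/96}.
\end{equation}
At the real value $\lambda_*=(An)^{1/2}$, every factor of $\Phi_\lambda$ lies in $(0,1]$. A zero coordinate gives the factor $\psi(-\lambda_*/(2n))\le e^{-A/(8n)}$. So $\Phi_{\lambda_*}(z)\le e^{-A/8}$ if $z$ has $n$ zero coordinates.

The derivatives of $\Phi_{\lambda_*}$ grow too fast for (\ref{glob}), so we approximate it using smaller values of $\lambda$. Note that $A<J\le n$. Put $\theta=1-A/J$ and
\[
\lambda(\zeta)^2=An\Big(1+\frac{\zeta-\theta}{1-\theta\zeta}\Big)=\frac{A^2n}J\,\frac{1+\zeta}{1-\theta\zeta},\qquad|\zeta|<1 .
\]
This maps the unit disc onto the disc above, and $\lambda(\theta)=\lambda_*$. Expand $\Phi_{\lambda(\zeta)}(z)=\sum_{i\ge0}f_i(z)\zeta^i$, and set
\[
f(z)=\sum_{i<J}f_i(z)\theta^i .
\]
The $f_i$ are real and smooth. Also $f(z^*)=1$, because $\Phi_\lambda(z^*)=1$ for all $\lambda$.

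On $|\zeta|=1/2$ we have $|\lambda(\zeta)|\le2J$. Cauchy's inequality and (\ref{Phi}) give $|\partial^jf|\le2^Je^{A/96}(6J)^j$, which implies (\ref{glob}). Cauchy's inequality on the whole disc gives
\[
|\partial^j(f-\Phi_{\lambda_*})|\le(3n)^je^{A/96}\frac{\theta^J}{1-\theta}\le(3n)^j\,ne^{A/96-A}\le(3n)^je^{-A/8}.
\]
Together with (\ref{Phi}) at $\lambda_*$, this proves (\ref{face}).
\end{proof}

\subsection{The Lower Bounds}

We use the interpolation theorem of Kergin (1980), in the form given by Micchelli and Milman (1980). Let $f$ be smooth on Euclidean space, and let $z^0,\ldots,z^{m-1}$ be points, not necessarily distinct. Let $\Sigma_j=\{t\in[0,1]^j:\sum t_i\le1\}$, which has volume $1/j!$. Then the polynomial
\begin{equation}\label{kergin}
\sum_{j=0}^{m-1}\int_{\Sigma_j}f^{(j)}\Big(z^0+\sum_{i=1}^jt_i(z^i-z^0)\Big)[(z-z^0)\cdots(z-z^{j-1})]\,dt
\end{equation}
matches $f$ and all its partial derivatives of order at most $r$, at each point that is listed at least $r+1$ times.

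\begin{proof}[Proof of Theorem \ref{main}(b)]
Suppose $n_1=n$, and fix $F_2,\ldots,F_k$. Put $A=K\ell$, where $K\ge2$ is a large constant chosen below.

{\it The case $A>n/2$.} Here $L\ge cn$. Take $T(G)=e^{-R\lambda}\cos(\lambda G_1\{x\})$ with $\lambda=\pi(n+1)$. This lies in $\cA(R)$. Under $F_1=t\delta_x+(1-t)\delta_{x'}$, the mean $EU$ is a polynomial in $t$ of degree at most $n$. But $T(F)$ alternates between $\pm e^{-R\lambda}$ at the $n+2$ points $t=j/(n+1)$. So the absolute bias is at least $e^{-R\lambda}\ge e^{-CL}$ at one of them.

From now on $A\le n/2$. Then $m<n$ and $\max(m,\log n)\le\ell\le n$. We compare two priors for $(T,F)$, as in the method of fuzzy hypotheses (Tsybakov, 2009, Chapter 2).

{\it Step 1: the rule cannot reach unobserved points.} Draw $s_1,\ldots,s_{2n}$ independently from a continuous distribution, and let $F_1$ be uniform on them. We use functionals $T(G)=\phi(z(G))$, where $z_i(G)=G_1\{s_i\}$. For these, $T(F)=\phi(z^*)$, and $M_j$ is at most the largest value of $|\partial^j\phi|$ on $\Delta$.

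Generate the first sample from $n$ independent uniform indices. Condition on these indices, on all the observations and on the auxiliary randomness. At least $n$ of the $s_i$ are unobserved. Consider answering each query after setting to zero the masses that its point and directions give to the unobserved $s_i$. The resulting queries are independent of those $s_i$. A finite signed measure has only countably many atoms, so almost surely no query gives them any mass. By induction on the queries, the modified answers are almost surely the true ones.

We may therefore suppose that the rule queries $\phi$ and its derivatives only on the face of $\Delta$ where all unobserved coordinates vanish. This face is convex, and (\ref{face}) holds on it.

{\it Step 2: the priors.} For multi-indices $\alpha$ with $|\alpha|<m$, put $b_\alpha(z)=(|\alpha|!/\alpha!)z^\alpha$. There are at most $\binom{2n+m}m\le e^{3\ell}$ of them. Take $f$ and $J$ from Lemma \ref{test}, and put
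\[
\varepsilon=\tfrac12e^{-(1+6R)J},\qquad\kappa=\frac{(1+R)^{-m}}{2m},\qquad\sigma=\kappa/n,\qquad
\phi_\pm=\sum_\alpha\xi_\alpha b_\alpha\pm\varepsilon f,
\]
where the $\xi_\alpha$ are independent $N(0,\sigma^2)$ variables, independent of everything else.

Let $B$ be the event $\max|\xi_\alpha|\le\kappa$. Its complement has probability at most $2e^{3\ell-n^2/2}\le e^{-n^2/3}$. By (\ref{glob}), $\varepsilon|\partial^jf|\le j!R^{-j}/2$ on $\Delta$. Since $\sum_\alpha b_\alpha=\sum_{i<m}(z_1+\cdots+z_{2n})^i$, on $B$ we also have
\[
\Big|\partial^j\sum_\alpha\xi_\alpha b_\alpha\Big|\le\kappa\sum_{i<m}(i)_j\le\kappa m(1+R)^mj!R^{-j}=j!R^{-j}/2 .
\]
So on $B$ both functionals belong to $\cA(R)$. By symmetry, $E\{\phi_\pm(z^*)\mid B\}=\pm\varepsilon$.

{\it Step 3: on the queries, $f$ agrees with a small polynomial.} Take any sequence of queries on the face, of total cost at most $m$. List the point of each query of order $r$ exactly $r+1$ times, and pad the list to length $m$ with points of the face. The polynomial (\ref{kergin}), say $\sum v_\alpha b_\alpha$, gives the same answers as $f$.

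By convexity and (\ref{face}), the $j$th summand of (\ref{kergin}) is a $j$-linear form with entries at most $\eta_j=2e^{-A/8}(3n)^j/j!$ in absolute value, applied to $z-z^0,\ldots,z-z^{j-1}$. Expand it into $2^j$ pieces. Contraction with a point of $\Delta$ does not increase the largest entry, so each piece has coefficients at most $\eta_j$ in the basis $b_\alpha$. Hence
\[
|v_\alpha|\le2e^{-A/8}\sum_{j<m}(6n)^j/j!\le2e^{-A/8}(6en/m)^m .
\]
The Euclidean norm of $v$ thus satisfies $|v|/\sigma\le\eta$, where $\eta=e^{C\ell-A/8}$ and $C$ does not depend on $K$.

{\it Step 4: the two priors give nearly the same answers.} First use the priors without conditioning on $B$. List the numbers returned in order. The $i$th is $\langle x_i,\xi\rangle\pm\varepsilon a_i$, where the vector $x_i$ and the number $a_i$ are determined by the earlier answers. By Step 3, along any run there is one $v$ with $|v|\le\sigma\eta$ and $a_i=\langle x_i,v\rangle$ for all $i$.

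If $x_i$ is a linear combination of earlier vectors, then the $i$th answer is that same combination of earlier answers, under either sign. Otherwise let $e_i$ be the next Gram--Schmidt unit vector. Given the past, the new answer is equivalent to a $N(\pm\varepsilon\langle e_i,v\rangle,\sigma^2)$ variable. The number $\langle e_i,v\rangle$ is determined by the past, being a combination of $a_1,\ldots,a_i$. By the chain rule and Bessel's inequality, the Kullback--Leibler divergence between the two laws of the answers is at most
\[
2\varepsilon^2\sigma^{-2}E\sum_i\langle e_i,v\rangle^2\le2\varepsilon^2\eta^2 .
\]
The variables fixed in Step 1 have the same law under both priors. So this bound also holds for the two laws of $U$.

The squared Hellinger distance $\mathsf h^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ is at most the divergence. Conditioning on $B$ moves each law by a distance of at most $\sqrt2e^{-n^2/6}$. Let $E_\pm$ refer to the priors conditioned on $B$, and let $\mathsf h$ be the distance between the corresponding laws of $U$. Then $E_\pm U^2\le n$, and the Cauchy--Schwarz inequality gives
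\[
|E_+U-E_-U|\le2\sqrt n\,\mathsf h\le2\sqrt{2n}\,(\varepsilon\eta+2e^{-n^2/6})\le\varepsilon .
\]
The last step holds for $K$ and then $n$ large, because $\ell\ge\log n$ and $\varepsilon\ge e^{-Cn}$.

The prior means of $T(F)$ differ by $2\varepsilon$. So some $T\in\cA(R)$ and $F$ give absolute bias at least $\varepsilon/2$. Since $J\le2K^{2/3}L$, the proof is complete.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{fixed}]
Let $\chi$ be smooth, with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. In Step 1 take
\[
\phi_\pm(z)=\pm c_pn^{-p}\chi(8n|z-z^*|^2).
\]
For small $c_p$, all partial derivatives of order at most $2p$ are bounded by one. On the face, $|z-z^*|^2\ge1/(4n)$, so every answer is zero. Thus, for almost every $F$ drawn in Step 1, the rule has the same law under both signs, while $T(F)=\pm c_pn^{-p}$.
\end{proof}

\section{Examples}

\noindent{\bf Example 5.1}
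Take $k=1$ and $q=2$. Then $\omega=1$, and only the last sum in (\ref{dec}) remains. If second derivatives are available, the construction takes a simple form. Put $W=\sum_{\nu=\nu_d}^{n-1}|c_\nu|/(\nu+1)^2$. Draw $\nu$ with probability proportional to the summand, and draw $t$ with density $2t$ on $[0,1]$. By (\ref{inc}),
\[
T(\hF)+\tfrac12W\,{\rm sign}(c_\nu)\,T^{(2)}_{(1-t)\hF_\nu+t\hF_{\nu+1}}\big[(\delta_{X_{\nu+1}}-\hF_\nu)^2\big]
\]
has mean $u^*$. So a single value of the second derivative gives bias $O(n^{-p})$ for any $p$, where Withers and Nadarajah use all derivatives up to order $2p-2$. With the parameters of Theorem \ref{fixed}, (\ref{ideal}) shows that this estimate is exactly unbiased for polynomial functionals of degree below $2p$ with bounded kernels. $\Box$

\medskip\noindent{\bf Example 5.2}
Let $T(F)=g(\mu)$, where $\mu=\sum_a\int h_a\,dF_a$ and the $h_a$ are bounded vector functions. Suppose $g$ is real analytic near the closure of the range of $\mu$. Cauchy's inequalities show that a multiple of $T$ lies in some $\cA(R)$. This covers $\mu_1/\mu_2$ and $\mu_1\mu_2/(\mu_1+\mu_2)$ for data in a compact subinterval of $(0,\infty)$. One evaluation takes $O(N)$ calculations. So we obtain bias $\exp\{-c(n\log^2n)^{1/3}\}$ from $O(N)$ calculations at worst, and bias $e^{-cn}$ from $O(N)$ calculations on average.

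The standard deviation, $\mu/\sigma$ and the skewness are singular at $\sigma=0$. For bounded data with $\sigma\ge\sigma_0>0$, we may alter $g$ smoothly on $\{\sigma<\sigma_0\}$ and apply Theorem \ref{fixed} for every $p$. $\Box$

\medskip\noindent{\bf Example 5.3}
Take $k=2$ and
\[
T(F)=\int\log\Big\{\int K(x,y)\,dF_2(y)\Big\}\,dF_1(x),
\]
where $K$ is measurable and $1\le K\le b$. In general this is not a function of finitely many means. Direct differentiation gives $M_0\le\log b$ and $M_j\le2j!\,b^j$ for $j\ge1$. So $T/(2+\log b)\in\cA(1/b)$, and Theorem \ref{main}(a) applies with constants depending only on $b$, whatever the sample spaces. $\Box$

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Blanchet, J. H. and Glynn, P. W. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. {\it Proceedings of the Winter Simulation Conference}.

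Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chassagneux, J.-F., Szpruch, L. and Tse, A. (2022). Weak quantitative propagation of chaos via differential calculus on the space of measures. {\it Ann. Appl. Probab.} {\bf 32}. arXiv:1901.02556.

Jiao, J. and Han, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series. {\it IEEE Trans. Inform. Theory} {\bf 66}. arXiv:1709.06183.

Kergin, P. (1980). A natural interpolation of $C^K$ functions. {\it J. Approx. Theory} {\bf 29}, 278--293.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Lemaire, V. and Pag\`es, G. (2017). Multilevel Richardson--Romberg extrapolation. {\it Bernoulli} {\bf 23}.

Low, G. H., Kliuchnikov, V. and Wiebe, N. (2019). Well-conditioned multiproduct Hamiltonian simulation. arXiv:1907.11679.

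McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. {\it Monte Carlo Methods Appl.} {\bf 17}. arXiv:1005.2228.

Micchelli, C. A. and Milman, P. (1980). A formula for Kergin interpolation in $R^k$. {\it J. Approx. Theory} {\bf 29}, 294--296.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. {\it Oper. Res.} {\bf 63}.

Sch\"afer, F. (2024). M\"obius inversion and the iterated bootstrap. arXiv:2408.05826.

Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. {\it J. Amer. Statist. Assoc.} {\bf 66}.

Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.

Withers, C. S. and Nadarajah, S. (2009). Analytic bias reduction for $k$-sample functionals. arXiv:0903.2889.

Withers, C. S. and Nadarajah, S. (2012). Nonparametric estimates of low bias. {\it REVSTAT} {\bf 10}, 229--283.

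Zhou, F., Li, P. and Zhang, C.-H. (2021). High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591.

\endgroup
\end{document}
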